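# *Stable Outcomes For Housing Markets With Regulated Trading Cycles*

Claude

*Autonomous unpublished manuscript*

*Abstract*

In this paper, we study housing markets in which a regulator permits or forbids each trading cycle according to the types of the agents along it. We ask which rules leave the core non-empty for every population and all preferences. For scale-free rules, which give the same verdict on a pattern of types and on its repetitions, the answer is a splicing property: two patterns with the same verdict must retain it when they are joined at a common type. Thus a regulator may require every cycle to pay for itself, or to contain a broker, or to contain a minimum share of one type. Among rules which bound the length of a cycle, only marriage rules guarantee a non-empty core. Finally, a scale-free rule guarantees a non-empty strict core under strict preferences if and only if it merely prohibits transfers between specified pairs of types.

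## 1. Introduction:

In this paper, we ask how far the exchange of indivisible objects can be regulated without losing the existence of a stable outcome. Each agent owns one object, and trade takes place along cycles. A clearing house may refuse a cycle on which it makes a loss, or insist that a licensed broker take part, or reserve a share of the places in each cycle for a protected group. Such a rule removes possible objections, but it also removes possible outcomes, so its effect on the core is not evident.

Our setting is the generalized matching problem of Lahiri (2004), a contract choice problem in which each coalition may carry out some of the trading cycles through its members. An earlier model of the same name is due to Sönmez (1996). Lahiri (2004) discusses three instances. In the housing market of Shapley and Scarf (1974), all cycles are permitted and the core is non-empty. In the marriage problem of Gale and Shapley (1962), only swaps between a man and a woman are permitted, and the core is again non-empty. In their room-mates problem, all swaps and nothing else are permitted, and the core may be empty. Each of the three is described by a rule which looks only at the types of the agents along a cycle. We call such a rule *safe* if every market which it governs has a non-empty core. Which rules are safe?

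Our main result, Theorem 2, answers this question for all *scale-free* rules, i.e. those which treat a pattern of types and its repetitions alike. Every rule stated in terms of shares, or of the presence of types, is scale-free. The verdict may also depend on the order of the types. A scale-free rule is safe if and only if the permitted patterns and the forbidden patterns are each closed under splicing at a common type. For instance, it is safe to require that at least a third of the participants be women. It is not safe to require in addition that at least a third be men.

Theorem 3 answers the question for rules which bound the length of a cycle: the safe ones are exactly the marriage rules. This puts the room-mates example, and the failure of existence for three-sided cyclic matching with incomplete lists due to Biró and McDermid (2010), within a single classification. Theorem 4 determines the scale-free rules under which the strict core existence theorem of Roth and Postlewaite (1977) survives. We do not classify rules which are neither scale-free nor bounded, such as a minimum length. Nor does our existence proof provide an efficient algorithm.

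The usual sufficient conditions do not yield Theorem 2. Lahiri (2004) uses the weak top coalition property of Banerjee, Konishi and Sönmez (2001). The other standard route is the balancedness of Scarf (1967), or its ordinal version in Bogomolnaia and Jackson (2002). We show by examples that each can fail under a safe rule. Kaneko and Wooders (1982) characterize the families of coalitions which guarantee a non-empty core for arbitrary pay-offs, but even the unregulated housing market violates their condition. Ordinary competitive prices do not suffice either, since Park (2017) shows that a generalized matching problem has a competitive matching only when the top trading cycles matching is feasible. Recent work treats different questions. Kawase (2026) extends top trading cycles to matroid constraints on the allocation as a whole, and Csáji and Nguyen (2026) obtain core stability in kidney exchange by adding altruistic donors. To our knowledge, safe rules on cycles have not been classified before.

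Our proof rests on Theorem 1, an existence result which makes no reference to types. Its fixed point step follows the approach of Gale (1984) and Quinzii (1984) to housing markets with money. That step alone would suffice if the permitted cycles were those with a non-negative sum of fixed surpluses. However, some safe rules have no such description. We therefore show that splicing yields a weaker description on each set of transfers separately (Lemma 2), and combine these descriptions into subsidies which vary continuously with prices (Lemma 1).

The proof of Lemma 2 borrows the commutation argument from the theorem of Hölder (1901) on ordered magnitudes, and a comparison of walks by their continuations, as in Gimbert and Zielonka (2005). A close relative of the splicing property appears in Aminof and Rubin (2017), as a sufficient condition for the existence of memoryless winning strategies in two-person games on graphs.

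## 2. Regulated Housing Markets:

Let $X$ be a finite set of $n\ge 2$ agents, each owning one object. An *arc* is an ordered pair $(a,b)$ of distinct agents, and stands for $a$ receiving the object of $b$. Let $E$ be the set of all arcs. A *cycle* is a directed cycle through two or more distinct agents, identified with its set of arcs. For $w\in\mathbb R^E$ and a cycle $C$, let $w(C)=\sum_{e\in C}w_e$.

Let $\mathcal P$ be a set of cycles, called *permitted*. All other cycles are *forbidden*. Each agent $a$ has a function $u^a:X\to\mathbb R$ with $u^a(a)=0$. Preferences are *strict* if every $u^a$ is one-to-one. A cycle containing $(a,b)$ pays $u^a(b)$ to agent $a$.

These data define a contract choice problem $G=\langle X,(F(S))\rangle$. Here $F(\{a\})=\{0\}$. For $\#S\ge2$, the set $F(S)$ consists of the pay-off vectors of the permitted cycles whose set of agents is $S$, together with $(-1,\dots,-1)$. The last vector only keeps $F(S)$ non-empty. Up to its presence, these are exactly the generalized matching problems of Lahiri (2004).

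An *outcome* is a pair $(f,v)$, where $f$ is a partition of $X$, $v:X\to\mathbb R_+$, and $v|S\in F(S)$ for all $S\in f$. Thus an outcome is given by permitted cycles with no agent in common and no negative pay-off, the remaining agents receiving zero.

*A coalition $S$ blocks $(f,v)$ if some $x\in F(S)$ has $x(a)>v(a)$ for all $a\in S$. It weakly blocks $(f,v)$ if some $x\in F(S)$ has $x\ge v|S$ and $x\ne v|S$. The core, $Core(G)$, consists of the outcomes which are not blocked. The strict core consists of those which are not weakly blocked.*

*Let $(f,v)$ be an outcome, $S\in f$ and $S\subset V\subset X$. Then $S$ is a top coalition for $V$ if no coalition within $V$ can pay any member of $S$ more than $v$ does. It is a weak top coalition for $V$ if it can be divided into successive layers, so that any coalition within $V$ which can pay a member of some layer more than $v$ does contains a member of an earlier layer. $G$ has the (weak) top coalition property if every non-empty $V$ has a (weak) top coalition in some outcome.*

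Let $\Theta$ be a non-empty finite set of *types*. A *word* is a non-empty finite sequence of types. We write $xy$ for concatenation and $x^k$ for $k$-fold repetition. The word $yx$ is a *rotation* of $xy$.

*A rule is a set $R$ of words which is closed under rotation. Words in $R$ are permitted and the others are forbidden. A market under $R$ is a problem $G$ as above in which each agent has a type, and a cycle is permitted exactly when the word of types along it belongs to $R$. The rule is safe if every market under it has a non-empty core.*

Agents of the same type may have different preferences. An agent may always keep his own object, whatever the rule says about one-letter words.

## 3. The non-emptiness of the core:

*The family $\mathcal P$ has the weak surplus property if for every $H\subset E$ which contains a cycle there exists $w^H\in\mathbb R^E$ such that:*

*a. $w^H(C)\ge0$ for every permitted cycle $C\subset H$;*

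*b. $w^H(C)\le0$ for every forbidden cycle $C\subset H$;*

*c. $w^H(C)\neq0$ for at least one cycle $C\subset H$.*

*Note:* If $\mathcal P=\{C: w(C)\ge0\}$ for a fixed $w$, then adding a small positive constant to each coordinate of $w$ gives a vector which serves for every $H$. In general $w^H$ may change with $H$, and may vanish on cycles of both kinds.

In the following lemma, $p$ is a vector of prices. The number $r_{ab}(p)$ is what $a$ has left after selling his object, buying that of $b$, and receiving a subsidy, which may be negative.

**Lemma 1:** Let $\mathcal P$ have the weak surplus property. Then there is a continuous function $r:\mathbb R^X\to\mathbb R^E$ such that for every $p$:

(i) $|r_{ab}(p)-(p_a-p_b)|\le1$ for all $(a,b)\in E$;

(ii) every permitted cycle has an arc $e$ with $r_e(p)>0$;

(iii) every forbidden cycle has an arc $e$ with $r_e(p)<0$.

**Proof:** Scale the vectors $w^H$ so that their coordinates lie in $[-1,1]$, and put $w^H=0$ if $H$ contains no cycle. Choose $\gamma\in(0,1]$ such that every $H$ which contains a cycle contains one with $|w^H(C)|\ge\gamma$. Let
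$$\delta=\frac{\gamma}{4n^2},\qquad N=\#E+1,\qquad I_k=[\,2n\delta^k,\ (2n+1)\delta^k\,].$$
Given $p$, put $r^0_{ab}=p_a-p_b$. For $k=1,\dots,N$ define
$$H_k(t)=\{e\in E:|r^{k-1}_e|\le t\},\qquad r^k=r^{k-1}+\int_{I_k}w^{H_k(t)}\,dt.$$
Let $r(p)=r^N$.

If each coordinate of $r^{k-1}$ changes by at most $\eta$, then $H_k(t)$ changes only for $t$ in a set of measure at most $\eta\,\#E$. Hence $r$ is continuous. Further, $|r^k_e-r^{k-1}_e|\le\delta^k$, so that
$$|r^N_e-r^{k-1}_e|\le2\delta^k\quad\text{for all } e \text{ and } k. \tag{1}$$
The case $k=1$ gives (i).

Let $L_k$ and $U_k$ be the sets $H_k(t)$ at the left and right end points of $I_k$. Since $(2n+1)\delta^{k+1}+\delta^k\le2n\delta^k$, we have
$$U_1\supset L_1\supset U_2\supset L_2\supset\dots\supset U_N\supset L_N .$$
A cycle $C\subset L_k$ therefore lies in $H_j(t)$ for all $j\le k$ and $t\in I_j$. By (a) and (b), for such a cycle
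$$0=r^0(C)\le r^1(C)\le\dots\le r^k(C) \tag{2}$$
if it is permitted, and the reverse inequalities hold if it is forbidden.

We claim that $U_N$ contains no cycle. Otherwise $U_1,\dots,U_N$ all contain a cycle, and since $N>\#E$, there is a $k<N$ with $U_{k+1}=U_k$. Call this set $H$. Then $L_k=H$ as well, so $r^k=r^{k-1}+\delta^kw^H$. Take a cycle $C\subset H$ with $|w^H(C)|\ge\gamma$. By (2) or its reverse, $|r^k(C)|\ge\gamma\delta^k$. However, $C\subset U_{k+1}$ gives
$$|r^k(C)|\le n(2n+1)\delta^{k+1}<\gamma\delta^k.$$
This contradiction proves the claim.

Now suppose that $C$ is permitted and $r^N_e\le0$ for all $e\in C$. By (1), $r^{k-1}_e\le2\delta^k$ for all $e\in C$ and all $k$. If $r^{k-1}(C)\ge0$, it follows that $r^{k-1}_e\ge-2(n-1)\delta^k$ for all $e\in C$. Then $C\subset L_k$, and (2) gives $r^k(C)\ge0$. Since $r^0(C)=0$, induction yields $C\subset L_N\subset U_N$, contrary to the claim. This proves (ii). Reversing the signs proves (iii). Q.E.D.

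**Theorem 1:** If $\mathcal P$ has the weak surplus property, then $Core(G)\ne\emptyset$ for every choice of the functions $u^a$.

**Proof:** Take $r$ from Lemma 1. Let $D_a(p)$ be the set of $b\in X$ such that:

1. $b=a$ or $r_{ab}(p)\ge0$;
2. $u^a(b)\ge0$, and $u^a(b)\ge u^a(c)$ for every $c\neq a$ with $r_{ac}(p)>0$.

A best object among those satisfying the first condition belongs to $D_a(p)$, so this set is non-empty. Since $r$ is continuous, $D_a$ has a closed graph.

Consider pairs $(q,p)$, where $p\in[0,2n]^X$ and $q=(q_{ab})$ is a non-negative $X\times X$ matrix with row sums one. Let $z_b=\sum_aq_{ab}-1$ be the excess demand for $b$. Associate with $(q,p)$ all pairs $(q',p')$ such that each row $a$ of $q'$ is supported on $D_a(p)$, and each $p'_b$ maximizes $p'_bz_b$ on $[0,2n]$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(q,p)$.

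Suppose $z\ne0$ at this point. Since $\sum_bz_b=0$, some object has $z_b>0$ and price $2n$, while another has $z_b<0$ and price $0$. Hence, when the prices are arranged in order, two consecutive ones differ by more than $2$. Let $T$ be the set of agents whose prices lie above this gap. By (i), $r_{ab}(p)<0$ for $a\notin T$ and $b\in T$. Only members of $T$ therefore demand objects in $T$, so $\sum_{b\in T}z_b\le0$. On the other hand, every $b\in T$ has a positive price and hence $z_b\ge0$, and at least one has $z_b>0$. This is a contradiction.

Thus $q$ is doubly stochastic. By the Birkhoff–von Neumann theorem, there is a permutation $\mu$ of $X$ with $\mu(a)\in D_a(p)$ for all $a$. Every cycle of $\mu$ with two or more agents has $r_e(p)\ge0$ on all its arcs, and so is permitted by (iii). Hence $\mu$ defines an outcome, with $v(a)=u^a(\mu(a))\ge0$.

By (ii), every permitted cycle has an arc $(a,c)$ with $r_{ac}(p)>0$, and then $u^a(c)\le v(a)$. Thus no coalition blocks this outcome. Q.E.D.

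## 4. Safety of scale-free rules:

*A rule $R$ is scale-free if for every word $x$ and every $k\ge1$: $x\in R$ if and only if $x^k\in R$.*

*A rule has the splicing property if for all words $x,y$ with the same first letter: (a) if $x$ and $y$ are permitted, then so is $xy$; (b) if $x$ and $y$ are forbidden, then so is $xy$.*

Clearly a rule with the splicing property is scale-free.

**Example 1:** Each of the following rules has the splicing property.

(i) Each ordered pair of types is assigned a real surplus, and a cycle is permitted if its total surplus is non-negative. A minimum share for one type is a special case.

(ii) The types are strictly ranked by seniority, each is marked "yes" or "no", and the most senior type present decides. Requiring at least one broker is a special case.

(iii) A cycle must contain at least two different types.

(iv) Type $t$ converts an amount $m$ into $\lambda_tm+\kappa_t$, where $\lambda_t>0$. A cycle is permitted if every sufficiently large amount sent around it returns undiminished. Otherwise every sufficiently large amount returns diminished. Both alternatives are preserved by rotation and by composition.

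On the other hand, with two types $s$ and $t$, the rule that each must form at least a third of a cycle forbids $ssst$ and $sttt$ but permits their concatenation.

**Example 2:** Rule (iv) cannot always be described by fixed surpluses, even if these may depend on the individual agents. Place on a circle four agents who leave amounts unchanged. In each of the four gaps put two agents, either of whom may be used to cross it. In the first and third gaps, one doubles the amount and the other halves it. In the second and fourth, one adds $1$ and the other subtracts $1$.

For $\lambda\in\{2,\frac12\}$ and $\kappa\in\{1,-1\}$, consider the cycle which multiplies by $\lambda$, adds $\kappa$, divides by $\lambda$ and subtracts $\kappa$. It returns $m+\kappa(1/\lambda-1)$. The two cycles with $(\lambda,\kappa)=(\frac12,1)$ and $(2,-1)$ are permitted, and the other two are forbidden. Each of these two pairs uses each of the same sixteen arcs exactly once. Hence no $w$ satisfies $\mathcal P=\{C:w(C)\ge0\}$.

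In the next two examples, unlisted objects of other agents have negative worth.

**Example 3:** Under the broker rule, let $X=\{1,\dots,5\}$, where $4$ and $5$ are the brokers. Agents $1,\dots,5$ attach worth $1$ to the objects in $\{2,3\}$, $\{1,5\}$, $\{1,4\}$, $\{2,5\}$, $\{3,4\}$ respectively. The cycles $(4\,5)$, $(1\,2\,5\,3)$ and $(1\,3\,4\,2)$ are permitted and pay $1$ to each member. Every agent belongs to exactly two of them. However, the only permutations which pay $1$ to everyone are $(1\,2)(3\,4\,5)$ and $(1\,3)(2\,5\,4)$, and each contains a forbidden swap. Thus the market is not balanced.

**Example 4:** Let there be six agents $a_i,b_i,c_i$ ($i=1,2$) of distinct types, and write $j=3-i$. Let

$u^{a_i}(b_i)=3,\quad u^{a_i}(c_i)=2,\quad u^{a_i}(a_j)=1$;

$u^{b_i}(c_i)=2,\quad u^{b_i}(a_j)=1$;

$u^{c_i}(a_i)=2,\quad u^{c_i}(b_i)=1$.

Apply rule (i), with surplus $-1$ on $(a_i,b_i)$ and $(b_i,a_j)$, surplus $2$ on $(a_i,a_j)$, and $0$ elsewhere. The permitted cycles with non-negative pay-offs are $(b_i\,c_i)$, $(a_i\,c_i)$, and the cycles of listed arcs which use some $(a_i,a_j)$.

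Each of these meets another permitted cycle in just one agent, who prefers the latter. For $(b_i\,c_i)$ take $(a_i\,c_i)$. For $(a_i\,c_i)$ take $(a_i\,b_i\,a_j)$. For a cycle using $(a_i,a_j)$ take $(a_i\,c_i)$. Further, every agent prefers some permitted swap to being alone. Thus $X$ has no weak top coalition.

**Lemma 2:** If $R$ has the splicing property, then the permitted cycles of every market under $R$ have the weak surplus property.

**Proof:** Let $H\subset E$ contain a cycle, and let $K$ be the set of arcs of a strongly connected component of $H$ which contains a cycle. Every cycle in $H$ either lies in $K$ or has no arc in $K$. It therefore suffices to define $w^H$ on $K$ and set it equal to zero elsewhere.

If some arc of $K$ lies on no forbidden cycle in $K$, give it weight $1$ and all other arcs weight $0$. If some arc lies on no permitted cycle in $K$, use $-1$ instead. Hence suppose that every arc of $K$ lies both on a permitted and on a forbidden cycle in $K$.

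All walks below are directed walks in $K$, and may repeat agents and arcs. An empty walk is denoted by $\mathbf 1$. A *loop at $a$* is a walk from $a$ to $a$. A non-empty loop is called permitted or forbidden according to the word formed by the types of the tails of its arcs. Rotation does not affect this status. By rotation and splicing, inserting a loop at any point of another loop of the same status preserves that status.

*Step 1: Returning.* For every walk $x$ there are non-empty walks $x^+$ and $x^-$ such that $xx^+$ is a permitted loop and $xx^-$ is a forbidden loop. For an empty walk or a single arc, this follows from our supposition. For $x=e_1\cdots e_m$, take $x^{\pm}=e_m^{\pm}\cdots e_1^{\pm}$ and use repeated insertion.

*Step 2: Comparing walks.* For walks $x,y$ from $a$ to $b$, write $x\preceq y$ if, for every non-empty walk $z$ from $b$ to $a$, the loop $yz$ is permitted whenever $xz$ is.

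This relation is reflexive and transitive. It is also complete. Otherwise there are $z,z'$ with $xz$ and $yz'$ permitted, and $yz$ and $xz'$ forbidden. Then $(xz)(yz')$ is permitted, while its rotation $(zy)(z'x)$ is forbidden.

By rotation, $x\preceq y$ is preserved when the same walk is attached to both, at either end. By splicing, $\mathbf 1\preceq x$ for every permitted loop $x$, and $x\preceq\mathbf 1$ for every forbidden loop $x$.

*Step 3: Measuring the loops at one agent.* Fix an agent $o$ of the component and let $\alpha_o=\beta_o=\mathbf 1$. For each other agent $a$ of the component, choose a walk $\alpha_a$ from $o$ to $a$ and let $\beta_a=\alpha_a^+$. Thus $\mathbf 1\preceq\beta_a\alpha_a$ for all $a$.

Let $g$ be greatest, with respect to $\preceq$, among the finitely many loops $\alpha_ae\beta_b$ with $e=(a,b)\in K$. Inserting $\beta_a\alpha_a$ at each intermediate agent shows that
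$$x\preceq g^j\quad\text{for every loop $x$ at $o$ with $j$ arcs.} \tag{3}$$
We also have
$$g^k\preceq g^l\ \text{ implies }\ k\le l. \tag{4}$$
Indeed, suppose $g^k\preceq g^l$ with $k>l$. Then $g^j\preceq g^{j-(k-l)}$ for all $j\ge k$. Let $y$ be greatest among $g^0,\dots,g^{k-1}$. Every power of $g$, and so by (3) every loop at $o$, is $\preceq y$. Put $z=y^-$. Since $z^+z$ is permitted and $z^+\preceq y$, the loop $yz$ is permitted, contrary to the choice of $z$.

For a loop $x$ at $o$, consider the following sets of integers, where $k,m\ge0$:
$$A(x)=\{k-m: xg^m\preceq g^k\},\qquad B(x)=\{k-m: g^k\preceq xg^m\}.$$
By (3), $A(x)$ is non-empty. So is $B(x)$, since $\mathbf 1\preceq xx^+\preceq xg^j$ for some $j$. By completeness, every integer lies in at least one of them. If $g^k\preceq xg^m$ and $xg^{m'}\preceq g^{k'}$, then
$$g^{k+m'}\preceq xg^{m+m'}\preceq g^{k'+m},$$
so $k-m\le k'-m'$ by (4). Hence $h(x)=\min A(x)$ and $\ell(x)=\max B(x)$ exist, and $\ell(x)\le h(x)\le\ell(x)+1$.

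The function $h$ is non-decreasing with respect to $\preceq$. Also $h(g^k)=k$, since $k\in A(g^k)\cap B(g^k)$. If $xg^m\preceq g^k$ and $yg^{m'}\preceq g^{k'}$, then
$$xyg^{m'+m}\preceq xg^{k'+m}\preceq g^{k+k'}.$$
Thus $h(xy)\le h(x)+h(y)$, and in the same way $\ell(xy)\ge\ell(x)+\ell(y)$. Consequently
$$h(x)+h(y)-2\le h(xy)\le h(x)+h(y). \tag{5}$$

*Step 4: Measuring all loops.* For a walk $x$ from $a$ to $b$, put $\varphi(x)=h(\alpha_ax\beta_b)$. Then $x\preceq x'$ implies $\varphi(x)\le\varphi(x')$.

Let $y$ be a walk from $b$ to $c$, and let $z_b=(\alpha_b\beta_b)^-$. The loop $\beta_bz_b\alpha_b$ is forbidden, so
$$(\alpha_ax\beta_b)\,z_b\,(\alpha_by\beta_c)\ \preceq\ \alpha_axy\beta_c\ \preceq\ (\alpha_ax\beta_b)(\alpha_by\beta_c).$$
There are finitely many loops $z_b$. Hence by (5) there is a constant $M$, independent of $x$ and $y$, such that
$$|\varphi(xy)-\varphi(x)-\varphi(y)|\le M. \tag{6}$$

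For any loop $x$, the sequence $\varphi(x^k)+M$ is therefore subadditive and is at least $k(\varphi(x)-M)$. By Fekete's lemma,
$$\rho(x)=\lim_{k\to\infty}\varphi(x^k)/k$$
exists and is finite. We have $\rho(\mathbf 1)=0$ and $\rho(g)=1$. By Step 2, $\rho$ is non-negative on permitted loops and non-positive on forbidden loops. By (6) and the identity $(xy)^{k+1}=x(yx)^ky$, it is invariant under rotation.

Let $x,y$ be loops at the same agent. If $xy\preceq yx$, then interchanging adjacent factors repeatedly gives
$$x^ky^k\preceq(xy)^k\preceq y^kx^k.$$
If $yx\preceq xy$, the reverse relations hold. In either case, (6) shows that $\varphi((xy)^k)$ is within $M$ of $\varphi(x^k)+\varphi(y^k)$. Hence $\rho(xy)=\rho(x)+\rho(y)$. By rotation, inserting a loop $y$ at any point of another loop adds $\rho(y)$ to its value.

*Step 5: The weights.* For $e=(a,b)\in K$ define
$$w^H_e=\rho(\alpha_ae\beta_b)-\rho(\beta_a\alpha_a).$$
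Let $x=e_1\cdots e_m$ be a loop, with $e_i=(a_i,a_{i+1})$ and $a_{m+1}=a_1$. The concatenation of the loops $\alpha_{a_i}e_i\beta_{a_{i+1}}$ is a rotation of the loop obtained from $x$ by inserting $\beta_{a_i}\alpha_{a_i}$ before each $e_i$. Evaluating $\rho$ in these two ways gives
$$\sum_i w^H_{e_i}=\rho(x).$$
Conditions (a) and (b) of the weak surplus property follow. Finally, the arcs of $g$, counted with multiplicity, have total weight $1$ and decompose into cycles. One of these cycles has non-zero weight, which gives (c). Q.E.D.

For the converse we use an elaboration of the room-mates example.

*A ring for $R$ is a list of words $x_1,y_1,\dots,x_m,y_m$, with $m\ge3$ odd and indices taken modulo $m$, such that for every $j$: $x_jy_j\in R$, and $y_j$ has the same first letter as $x_{j+1}$. Its inner word is $x_1x_2\cdots x_m$ and its outer word is $y_m\cdots y_2y_1$.*

**Lemma 3:** Let $R$ be any rule, and suppose that some ring for $R$ has a forbidden inner word. Then there is a market under $R$, with strict preferences, whose strict core is empty and which lacks the top coalition property. If the outer word is forbidden as well, then the core of this market is empty.

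**Proof:** Take agents $a_1,\dots,a_m$, the type of $a_j$ being the first letter of $x_j$. For each $j$, form a forward path from $a_j$ to $a_{j+1}$, the tails of whose arcs spell $x_j$. Likewise form a backward path from $a_{j+1}$ to $a_j$ which spells $y_j$. All interior agents of these paths are new.

Agent $a_j$ attaches worth $2$ to the object of his forward successor and worth $1$ to that of his backward successor. An interior agent attaches worth $1$ to the object of his successor. All remaining objects of other agents have distinct negative worths.

The cycles with non-negative pay-offs are:

- the permitted cycles $C_j$, formed by the two paths between $a_j$ and $a_{j+1}$;
- the inner cycle, formed by all the forward paths, which is forbidden;
- the outer cycle, formed by all the backward paths.

Consider an outcome which does not use the outer cycle. Since $m$ is odd, some $a_{j+1}$ does not trade. Then he and the interior agents of $C_j$ receive $0$, while $a_j$ receives at most $1$. Hence $C_j$ blocks. This proves the last assertion.

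An outcome which uses the outer cycle uses no other cycle. It is weakly blocked by any $C_j$, in which $a_j$ gains and nobody loses. Thus the strict core is empty.

Finally, every cycle which occurs in an outcome pays $1$ to some $a_j$, who could obtain $2$ in $C_j$. Every agent who is alone could obtain a positive pay-off. Hence $X$ has no top coalition. Q.E.D.

**Lemma 4:** Let $R$ be scale-free, and let $x,y$ be words with the same first letter.

(i) If $xy\in R$, then there is a ring with inner word $x^3$ and outer word $y^3$.

(ii) If $x,y\in R$ and $xy\notin R$, then there is a ring whose inner and outer words are both forbidden.

**Proof:** For (i), take $m=3$ and $(x_j,y_j)=(x,y)$ for all $j$.

For (ii), the words $x$ and $y$ cannot both have one letter, since then $xy=x^2\in R$. By symmetry, suppose $x=x'x''$ with $x'$ and $x''$ non-empty. Take
$$(x_1,y_1)=(x',x''),\qquad(x_2,y_2)=(x'',x'),\qquad(x_3,y_3)=(y,y).$$
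The words $x'x''$, $x''x'$ and $y^2$ are permitted, and the first letters agree as required. The inner word is $xy$ and the outer word is its rotation $yx$. Q.E.D.

**Theorem 2:** A scale-free rule is safe if and only if it has the splicing property. If it lacks this property, then some market under it with strict preferences has an empty core.

**Proof:** Sufficiency follows from Lemma 2 and Theorem 1.

Suppose that the splicing property fails for the words $x,y$. If both are forbidden and $xy$ is permitted, then $x^3$ and $y^3$ are forbidden, and we apply Lemma 4(i). If both are permitted and $xy$ is forbidden, we apply Lemma 4(ii). In either case there is a ring whose inner and outer words are forbidden, and Lemma 3 provides the market. Q.E.D.

In particular, all the rules (i)–(iv) of Example 1 are safe.

## 5. Safety of bounded rules:

*A rule is bounded if the lengths of its words are bounded. It is a marriage rule if $\Theta$ can be divided into two classes, possibly empty, such that every permitted word with more than one letter consists of exactly two letters, one from each class.*

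**Theorem 3:** A bounded rule is safe if and only if it is a marriage rule.

**Proof:** In a market under a marriage rule, let each agent list the permitted partners whose objects have positive worth for him, in order of worth, with ties broken arbitrarily. The deferred acceptance procedure of Gale and Shapley (1962), applied to these lists, yields a matching with no blocking pair. The corresponding outcome belongs to the core.

Conversely, let $R$ be bounded and not a marriage rule. By Lemma 3, it suffices to find rings with $m$ arbitrarily large, since their inner and outer words are then too long to be permitted.

Suppose that $R$ contains a word with at least three letters. Write it as $z_1z_2z_3$ with non-empty factors, and read their indices modulo $3$. For any odd multiple $m$ of $3$, the words $x_j=z_j$ and $y_j=z_{j+1}z_{j+2}$ form a ring.

Otherwise, join types $s$ and $t$, possibly equal, whenever $st\in R$. Since $R$ is not a marriage rule, this graph is not bipartite. It therefore has closed walks $t_1,\dots,t_m,t_1$ of arbitrarily large odd length $m$. The words $x_j=t_j$ and $y_j=t_{j+1}$ form a ring. Q.E.D.

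## 6. Non-emptiness of the strict core:

*A rule $R$ is an embargo rule if there is a set $A\subset\Theta\times\Theta$ such that $t_1\cdots t_m\in R$ exactly when $(t_i,t_{i+1})\in A$ for all $i$, where $t_{m+1}=t_1$.*

We use the following result of Roth and Postlewaite (1977): *if all cycles are permitted and preferences are strict, then the strict core is non-empty.*

**Theorem 4:** For a scale-free rule $R$, the following are equivalent:

(a) $R$ is an embargo rule;

(b) every market under $R$ has the top coalition property;

(c) every market under $R$ with strict preferences has a non-empty strict core.

**Proof:** Assume (a). Given a market, modify the functions $u^a$ by assigning negative worth to every arc whose pair of types is outside $A$. Do this so that strict preferences remain strict. The unregulated market with the modified worths has the same non-negative feasible vectors as the given market. It thus has the same outcomes and the same strict core, which proves (c).

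Given a non-empty $V$, let each agent in $V$ point to the owner of a best object in $V$, his own included, according to the modified worths. Either some agent points to himself, or there is a cycle. Such a cycle has non-negative modified worths and is therefore permitted. Since no worth on a permitted cycle was modified, this agent or cycle is a top coalition for $V$. This proves (b).

Now assume (b) or (c). By Lemma 3, every ring has a permitted inner word. By Lemma 4, for words $x,y$ with the same first letter,
$$xy\in R\ \text{ implies }\ x\in R, \tag{7}$$
$$x,y\in R\ \text{ implies }\ xy\in R. \tag{8}$$
Let $A$ be the set of pairs which occur as cyclically consecutive letters in words of $R$. Let $x=t_1\cdots t_m$ have all its cyclically consecutive pairs in $A$. We must show that $x\in R$.

For each $i$, by rotating a suitable permitted word and doubling it if necessary, we obtain a permitted word $t_iy_i$ in which $y_i$ begins with $t_{i+1}$. By (8) and rotation, inserting these words one after another shows that
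$$t_1\cdots t_i\,y_i\cdots y_1\in R\qquad\text{for } i=1,\dots,m.$$
Thus $x\,y_m\cdots y_1\in R$. Since $y_m$ begins with $t_1$, (7) gives $x\in R$. Q.E.D.
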